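# Doubly Logarithmic Complexity for Monotone Polynomial Variational Inequalities with Linear Constraints via Affine Scaling Optimal Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities with $n$ variables, linear equations and $m$ linear inequalities, for a polynomial mapping of fixed degree that is monotone on the feasible set. The mapping need not be a gradient, and no strong monotonicity, strict complementarity or error bound is assumed. Suppose that a solution and a strictly feasible point exist. Let $R$ bound the data, these two points and the reciprocal slacks of the second, and put $\ell=\log(n+m+\log(R/\varepsilon))$. An affine scaling trust region method finds an $\varepsilon$-KKT point with $(nm)^{O(1)}\ell^6$ real arithmetic operations, together with an integer computation, exponential in $m$, that selects the scalings. A variant has total cost $n^{O(1)}(m\ell)^{O(\sqrt m)}$. If the mapping is monotone on the whole solution space of the equations, the total cost is $n^{O(1)}\ell^{O(\log m)}$. As a consequence, exact feasibility of $m$ convex polynomial inequalities of fixed degree and encoding length $L$ is decidable in time $L^{O(\sqrt m)}$ with a PosSLP oracle.

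**Keywords** Variational inequality problem, Affine scaling, Trust region, Optimal path, Degeneracy, Arithmetic complexity

**2020 MR Subject Classification** 90C33, 90C60, 65K15

## 1 Introduction

We consider the variational inequality problem (VIP)

$$\text{find } x\in\mathcal S=\{x\in\mathbb R^n\mid A_1x=b_1,\ A_2x\ge b_2\}\ \text{ with }\ \langle F(x),x'-x\rangle\ge0\ \text{ for all }x'\in\mathcal S,$$

where $A_2$ has $m$ rows and $F$ is a polynomial mapping that is monotone on $\mathcal S$. This class contains asymmetric equilibrium models with monotone polynomial costs. Through the Lagrangian, it also contains the optimality conditions of convex programs with polynomial constraints.

Near a regular solution, Newton's method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. Taji, Fukushima and Ibaraki [19] globalized it for strongly monotone mappings. Wang and Zhu [21] used affine scaling trust regions and optimal paths to treat strictly monotone mappings, but their quadratic rate again requires strong monotonicity and strict complementarity. An error bound can replace these conditions in a local analysis [8]. However, the size of the region of fast convergence still depends on the conditioning. For $F(x)=x^3+\zeta x$, Newton's method converges only linearly until $|x|$ is about $\sqrt\zeta$.

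The general bounds known to us that need no regularity are of two kinds. Ellipsoid methods are polynomial in $n$ and $\log(1/\varepsilon)$ (see [2, 17]). Algebraic methods depend on $\log\log(1/\varepsilon)$, but are exponential in $n$ (see [15]). For exact decisions, $m$ quadratic inequalities can be treated in time $L^{O(m)}$ (see [12]), while Slot, Steurer and Wiedmer [17] list the complexity of a single convex quartic inequality over a polyhedron as unknown. The recent inclusion $\exists\mathbb R\subseteq\mathsf{CH}$ (see [13]) covers these problems, but gives no subexponential running time.

In this paper we obtain a doubly logarithmic dependence on both accuracy and conditioning, with polynomial dependence on $n$. For fixed degree, under Assumptions A1–A2 below and with $\ell$ as in the abstract, Theorem 5.2 gives the following bounds.

| $F$ is monotone on | Real operations | Additional bit operations |
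|---|---|---|
| $\mathcal S$ | $(nm)^{O(1)}\ell^6$ | $(m\ell)^{O(m)}$ |
| $\mathcal S$ | $n^{O(1)}(m\ell)^{O(\sqrt m)}$ | $(m\ell)^{O(\sqrt m)}$ |
| $\{A_1x=b_1\}$ | $n^{O(1)}\ell^{O(\log m)}$ | $\ell^{O(\log m)}$ |

The method has two parts. The outer part searches for the right affine scaling matrix. Trust region steps under a wrong scaling yield a cut on the logarithms of the unknown slacks. The inner part computes points of a nonlinear optimal path. We show that, apart from $O(n^2)$ critical scales, a locally monotone polynomial equation is nearly weighted homogeneous about its zero. Its approximate symmetries can be found by linear algebra, and they locate the center of homogeneity. This permits long jumps even when the Jacobian is nearly singular.

Several ideas come from elsewhere. The cuts resemble those of Chubanov [7], and the trust region update is that of Solodov and Svaiter [18]. The first search adapts the balanced points of Chen, Li and Yannakakis [6] and the block decompositions of [10, 11]. The second follows Parys's pattern [14] for games on graphs: several recursive calls with a reduced budget, and one with the full budget. We claim no priority for either search as a combinatorial procedure. The local analysis draws on the geometry of convex functions of finite type [5, 16], on barycentric spanners [3], and on the separation of scales used by Vavasis and Ye [20].

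Section 2 contains the assumptions and basic estimates. Section 3 describes the algorithm, and Section 4 proves its global convergence. Section 5 treats the local equations and derives the complexity bounds.

## 2 Preliminaries

Fix $d\ge2$ and let $\deg F\le d-1$. The letter $C$ and the symbol $O(\cdot)$ refer to constants depending only on $d$. The letter $K$ denotes a quantity $n^C$. These may change from line to line. Logarithms are to base 2. The norm of a polynomial is the Euclidean norm of its coefficients, and $\nabla G$ is the Jacobian of a mapping $G$. A *real operation* is an addition, subtraction, multiplication, division or comparison. Adding dummy variables and constraints when necessary, we assume $n,m\ge2$.

**Assumption A1** *$\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathcal S$.*

**Assumption A2** *A number $R\ge2$ is given that bounds the absolute values of all coefficients of the problem. Problem (VIP) has a solution of norm at most $R$. Some $\bar x\in\mathcal S$ with $\|\bar x\|\le R$ has all components of $A_2\bar x-b_2$ at least $1/R$.*

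For $0<\varepsilon<1$, an *$\varepsilon$-KKT point* is a point $x\in\mathcal S$ with $A_2x>b_2$, together with multipliers $\pi$ and $y>0$, such that

$$\|F(x)-A_1^T\pi-A_2^Ty\|\le\varepsilon,\qquad y^T(A_2x-b_2)\le\varepsilon.$$

Put $\Lambda=n+m+\log(R/\varepsilon)$ and $\ell=\log\Lambda$.

We first remove the equations. Gaussian elimination with complete pivoting gives a basis matrix $Z$ of $\ker A_1$ that contains an identity block and has entries at most $2^n$ in absolute value. Substitute $x=x_c+2RZx'$, where $x_c$ is the shortest solution of $A_1x=b_1$, and replace $F$ by $2RZ^TF$. Since $Z^TZ\succeq I$, an $\varepsilon$-KKT point of the new problem gives one of the old problem. Thus we may assume that

$$\mathcal S=\{x\mid s(x)=Ax-b\ge0\},$$

that the data are bounded by $2^{O(\Lambda)}$, and that $\bar x$ and a solution $x^\circ$ have norm at most 1.

Set

$$\mu=\frac{\varepsilon}{12m},\qquad B(x)=\frac12\|x\|^2-\sum_{i=1}^m\ln s_i(x),\qquad \Psi=F+\mu\nabla B.$$

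On $\{s(x)>0\}$ the operator $\Psi$ is maximal monotone and strongly monotone. It therefore has a unique zero $x^*$. Write $s^*=s(x^*)$.

**Proposition 2.1** *We have $\|x^*\|^2\le2m+1$ and $|\log s_i^*|\le\Gamma_0$ for a known integer $\Gamma_0=O(\Lambda)$.*

**Proof** Monotonicity gives $\langle F(x^*),x^*-x^\circ\rangle\ge0$. Hence $\langle\nabla B(x^*),x^*-x^\circ\rangle\le0$, so $\langle x^*,x^*-x^\circ\rangle\le m$. This bounds $x^*$, and it bounds $s^*$ from above. The lower bound follows from

$$\mu\sum_i s_i(\bar x)/s_i^*=\mu m+\langle F(x^*)+\mu x^*,\bar x-x^*\rangle.\qquad\square$$

In the next two propositions, $G$ is a polynomial mapping of degree at most $d-1$ that is monotone on a ball $\{\|x\|\le K_*\}$, and

$$\rho(x,y)=\langle G(x)-G(y),x-y\rangle.$$

Here and in Section 5, monotonicity is used only at points whose norm is bounded by some $K$ independent of $K_*$. We fix $K_*=n^{O(1)}$ larger than all these bounds.

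**Proposition 2.2** *The following statements hold for vectors of norm at most $K$.*

(a) *Write $\rho(x,x+th)=\sum_{k=2}^dg_kt^k$. This function is nondecreasing for $t\ge0$. For either sign of $t$, it is within a factor $C$ of $\max_k|g_k||t|^k$, as long as $\|th\|\le K$.*

(b) $\rho(y,z)\le C(\rho(x,y)+\rho(x,z))$.

(c) $\rho(x,x+h+h')\le C(\rho(x,x+h)+\rho(x,x+h'))$.

**Proof** (a) For $t\ge0$ the function is the product of $t$ and the nonnegative nondecreasing function $\langle G(x+th)-G(x),h\rangle$. Its value at $t$ is thus its maximum modulus on $[0,t]$. Now use the equivalence of norms on univariate polynomials of degree at most $d$, and repeat with $-h$.

(b) Translate so that $x=0$ and $G(0)=0$. On $[-1,1]^2$ the polynomial

$$\rho(sy,tz)=\rho(0,sy)+\rho(0,tz)-t\langle G(sy),z\rangle-s\langle G(tz),y\rangle$$

is nonnegative, so its maximum is at most $C$ times its mean. The last two terms have mean zero, and (a) bounds the first two.

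(c) Put $y=x+2h$ and $z=x+2h'$, and let $w$ be their midpoint. Then $\rho(y,w)\le\rho(y,z)$ by (a). Apply (b) twice and then (a). $\square$

Two consequences will be used repeatedly. Parts (b) and (c) give the first, and applying (c) along a binary tree gives the second:

$$\rho(y,y+h)\le C(\rho(x,y)+\rho(x,x+h)),\tag{2.1}$$

$$\rho\Big(x,x+\sum_{i=1}^nt_iu_i\Big)\le K\max_i\rho(x,x+u_i)\qquad(|t_i|\le1).\tag{2.2}$$

**Proposition 2.3** *Let $\|x\|\le6$ and $\lambda>0$. Suppose that the columns of $U\in\mathbb R^{n\times n}$ satisfy $\|u_i\|\le1$ and $\rho(x,x+u_i)\le C\lambda$. Write*

$$\lambda^{-1}U^TG(x+Uh)=c+\Omega h+N(h),\tag{2.3}$$

*where $\Omega$ is skew-symmetric, $N(0)=0$ and $\nabla N(0)$ is symmetric. Then $\|N\|\le K$.*

**Proof** By (2.2) and Proposition 2.2(b), the polynomial $\rho(x+Uh,x+Uh')/\lambda$ is bounded by $K$ on $[-1,1]^{2n}$. So are its coefficients, since each monomial involves at most $d$ variables. Its terms quadratic in $h'-h$ give the symmetric part $E(h)$ of $\nabla N(h)$. Thus $\|E\|\le K$. Finally, $\nabla N(0)=E(0)$ and

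$$\partial_j\partial_kN_i=\partial_jE_{ik}+\partial_kE_{ij}-\partial_iE_{jk}.\qquad\square$$

Note that $c$ and $\Omega$ may be arbitrarily large.

## 3 Algorithm

The algorithm uses an *equation routine*, constructed in Theorem 5.1. If a polynomial mapping is strongly monotone on the ball of radius $K_*$ and has a zero in the unit ball, this routine approximates the zero. The modulus of strong monotonicity may be extremely small. We stop the routine, with failure, if it divides by zero or exceeds the operation bound of that theorem.

A scaling is specified by $u=(u_0,\ldots,u_m)\in\mathbb Z^{m+1}$. We shall always have $\|u\|_\infty=O(m\Lambda)$. Define

$$D=\operatorname{diag}(2^{u_i-u_0})_{i=1}^m,\qquad\sigma(x)=D^{-1}s(x),\qquad H=A^TD^{-2}A+I,$$

$$\omega(x)^2=\|\sigma(x)\|^2+\|x\|^2,\qquad\eta=\frac1{50m^2},\qquad r=\frac{\eta^4}{K_*},\qquad\lambda_0=\frac{16\mu}{\eta^2}.$$

Write $\|p\|_H^2=p^THp$. If all $\sigma_i(x)\ge\eta$, then all $\sigma_i(x+p)\ge\eta/2$ on the ellipsoid $\|p\|_H\le\eta/2$. The *affine scaling optimal path* at $x$ consists of the zeros, in this ellipsoid, of

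$$P_\lambda(p)=F(x+p)+\mu\nabla B(x)+\lambda Hp,\qquad\lambda\ge\lambda_0.\tag{3.1}$$

An $LDL^T$ factorization of $H$, with square roots rounded to powers of two, gives a matrix $T$ with $\|q\|\le\|Tq\|_H\le2\|q\|$. We apply the equation routine to $q\mapsto T^TP_\lambda(rTq)$. This mapping is strongly monotone for $\|q\|\le K_*$, because $2rK_*\le\eta/2$. Call $\lambda$ *successful* if the resulting vector $p=rTq$ satisfies

$$\|p\|_H\le2r,\qquad\|P_\lambda(p)\|_{H^{-1}}\le\lambda r/100.\tag{3.2}$$

Accuracy $2^{-O(m\Lambda)}$ ensures success whenever $P_\lambda$ has a zero with $\|p\|_H\le r$. In particular, $\lambda_02^j$ is successful for a known $j=O(m\Lambda)$.

**Algorithm 3.1** (Probe at $u$)

**Step 1** Let $x=x_0$ be the minimizer of $\omega$. Set the counters $N,N_1,\ldots,N_m$ to zero.

**Step 2** If $\omega(x)>10\sqrt m$ or $N\ge500m/r^2$, return the index 0. Otherwise, if $\sum_iN_i=\eta^{-2}$, return an index $i$ with largest $N_i$.

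**Step 3** If some $\sigma_i(x)<\eta$, replace $x$ by $x+\eta H^{-1}\nabla\sigma_i$, increase $N_i$ by one, and go to Step 2.

**Step 4** If $\lambda_0$ is successful, end the entire computation with the point $x+p$.

**Step 5** By bisection on $j$, find $\lambda=\lambda_02^j$ that is successful while $\lambda/2$ is not. With its vector $p$, set

$$v=-\lambda^{-1}H^{-1}\Psi(x+p).\tag{3.3}$$

Replace $x$ by $x+v$, increase $N$ by one, and go to Step 2.

We next explain how scalings are chosen. Let $t_0=0$ and $t_i=\lfloor\log s_i^*\rfloor$. The vector $t$ is unknown. For $J\subseteq\{0,\ldots,m\}$, a *cut routine for $J$* takes $u\in\mathbb Z^J$. It either ends the computation with an $\varepsilon$-KKT point, or returns $j\in J$ with

$$t_j-u_j<\max_{i\in J}(t_i-u_i).\tag{3.4}$$

We shall prove that the probe is a cut routine for $\{0,\ldots,m\}$. The next algorithm removes a block $I$ of indices, disjoint from $J$. It uses an extra index $*$ to represent all of $J$.

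**Algorithm 3.2** (A cut routine for $J$ from one for $J\cup I$)

**Step 1** Given $u\in\mathbb Z^J$, put $\Gamma=\|u\|_\infty+2\Gamma_0$. Let $Y=Y_0$ be the set of $z\in\mathbb Z^{I\cup\{*\}}$ with $z_*=0$ and $\|z\|_\infty\le\Gamma$.

**Step 2** Find an integer vector $v$ with $v_*=0$ that minimizes

$$\varphi(v)=\sum_{z\in Y}\max_i(z_i-v_i)+\frac{|Y|}{|I|+1}\sum_iv_i.$$

**Step 3** Call the routine for $J\cup I$ at $(u,v_I)$. Let $i$ be its answer if that lies in $I$, and let $i=*$ otherwise. Delete from $Y$ all $z$ for which $z_i-v_i=\max_j(z_j-v_j)$. If $Y\ne\emptyset$, go to Step 2.

**Step 4** Find a call with an answer $j\in J$ whose deletion, together with all deletions for answers in $I$, already empties $Y_0$. Return $j$.

The *method with block size $k$* removes $1,\ldots,m$ in $\lceil m/k\rceil$ blocks of size at most $k$. It then calls the resulting routine for $\{0\}$ at $u_0=0$.

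If $F$ is monotone on all of $\mathbb R^n$, a faster search is available. For $u\in\mathbb R^m$ and signed indices $j\in\{\pm1,\ldots,\pm m\}$, put

$$e_{\pm i}(u)=\pm(\log s_i^*-u_i),\qquad\Delta(u)=\max_je_j(u).$$

Call $\Delta(u)-e_j(u)$ the *depth* of $j$ at $u$. A *choice* $X$ contains exactly one index from each pair $\{i,-i\}$. To *move by $\theta$ along $X$* means to add $\theta$ to $u_i$ if $i\in X$, and to subtract it otherwise. Such a move decreases $e_j$ by $\theta$ for $j\in X$, and increases the other $e_j$ by $\theta$.

**Algorithm 3.3** (Choice$(u,w,a)$, where $w$ is a power of two and all weights $a_j$ are positive)

**Step 1** If $a_ia_{-i}>1$ for all $i$, return an index of smaller weight from each pair. Otherwise, if $w\le1$, return the choice computed in Lemma 4.4.

**Step 2** Put $w'=2^{-11}w$ and $\bar u=u$. Repeat the following $6\cdot2^{11}$ times. Let $a'_j=(1+2^{-10})a_j$ if $e_j(\bar u)\le e_j(u)$, and $a'_j=a_j$ otherwise. Move $\bar u$ by $w'/2$ along Choice$(\bar u,w',a')$.

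**Step 3** Compute $X=$ Choice$(\bar u,w/2,a)$. Let $a''_j=a_j/2$ for $j\in X$, and $a''_j=8a_j$ otherwise. Compute $X''=$ Choice$(u,w,a'')$.

**Step 4** From each pair, take the index $j$ with $e_j(u)-e_j(\bar u)\ge2w$ if there is one, and otherwise the index in $X''$. Return this choice.

The differences $e_j(u)-e_j(\bar u)$ do not involve $s^*$, so these tests can be performed.

## 4 Global Convergence

Assumptions A1–A2 are in force throughout this section.

**Lemma 4.1** *Step 4 of the probe yields an $\varepsilon$-KKT point. Step 5 decreases $\|x-x^*\|_H^2$ by at least $r^2/22$.*

**Proof** On the ellipsoid used in (3.1) we have $\nabla^2B\preceq4\eta^{-2}H$. Hence, for every successful $\lambda\ge\lambda_0$, the vector (3.3) satisfies

$$\|v-p\|_H\le\|p\|_H/4+r/100.\tag{4.1}$$

In Step 4 put $x'=x+p$. Then $\|v\|_H\le3r$ and $\omega(x')\le11\sqrt m$. Our choice of $r$ gives $\lambda_0\|v\|_H\le\mu/(22\sqrt m)$. Define

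$$y_i=D_{ii}^{-1}\big(\mu/\sigma_i(x')-\lambda_0\langle\nabla\sigma_i,v\rangle\big).$$

Then $y_is_i(x')\in[\mu/2,3\mu/2]$, and (3.3) reads $F(x')-A^Ty=-\mu x'-\lambda_0v$. This residual has norm at most $12\sqrt m\,\mu\le\varepsilon$, which proves the first assertion.

In Step 5 suppose that $\|p\|_H<r/4$. Then $\|P_{\lambda/2}(p)\|_{H^{-1}}<(\lambda/2)(0.27r)$. The mapping $P_{\lambda/2}$ is strongly monotone with modulus $\lambda/2$ in the $H$-norm, so it has a zero within distance $0.27r$ of $p$. Then $\lambda/2$ would be successful. Thus $\|p\|_H\ge r/4$, and (4.1) gives $\|v-p\|_H\le\|p\|_H/2$.

Monotonicity of $\Psi$ gives $v^TH(x+p-x^*)\le0$. Therefore

$$\|x+v-x^*\|_H^2\le\|x-x^*\|_H^2-\|p\|_H^2+\|v-p\|_H^2\le\|x-x^*\|_H^2-\frac{3r^2}{64}.\qquad\square$$

**Lemma 4.2** *The probe makes $(nm)^{O(1)}$ steps and is a cut routine for $\{0,\ldots,m\}$.*

**Proof** Step 2 bounds the number of steps. Put $\sigma_0^*=1$, $\sigma_i^*=\sigma_i(x^*)$ and $\Theta=\max_{0\le i\le m}\sigma_i^*$. It suffices to show that a returned index satisfies $\sigma_i^*\le\Theta/2$, since taking logarithms and integer parts then gives (3.4).

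By Proposition 2.1, $\omega(x^*)\le2\sqrt m\,\Theta$. Moreover,

$$\omega(x)^2=\omega(x_0)^2+\|x-x_0\|_H^2.$$

Since $\|H^{-1}\nabla\sigma_i\|_H\le1$, Step 3 increases $\|x-x^*\|_H^2$ by at most $3\eta^2-2\eta\sigma_i^*$. Together with Lemma 4.1, this shows that at all times

$$\|x-x^*\|_H^2+2\eta\sum_iN_i\sigma_i^*+\frac{Nr^2}{22}\le\|x_0-x^*\|_H^2+3.\tag{4.2}$$

If $\Theta<2$, the right side is at most $19m$. Then $N<500m/r^2$ and $\omega(x)\le(4+\sqrt{19})\sqrt m<10\sqrt m$. So the index 0 is returned only if $\Theta\ge2$.

If an index $i\ge1$ is returned, then $\|x-x_0\|_H\le10\sqrt m$. Hence

$$\|x_0-x^*\|_H^2-\|x-x^*\|_H^2\le2\|x-x_0\|_H\|x_0-x^*\|_H\le40m\Theta.$$

Since $N_i\ge\eta^{-2}/m$, inequality (4.2) gives $\sigma_i^*\le\frac{43}2m^2\eta\Theta<\Theta/2$. $\square$

**Lemma 4.3** *Let $|I|=k$ and $\|u\|_\infty=O(m\Lambda)$. Algorithm 3.2 is a cut routine for $J$. It makes $O(k^2\ell)$ calls, all with $\|v\|_\infty\le\Gamma$, and uses $(k\ell)^{O(k)}$ further bit operations.*

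**Proof** The function $\varphi$ is coercive on $\{v_*=0\}$ and is unchanged when a constant is added to all components of $v$. Decreasing $v_i$ by one raises its first sum by the number of $z\in Y$ for which $i$ attains the maximum of $z-v$. At a minimizer, this number is thus at least $|Y|/(k+1)$ for every $i$, including $*$. In particular, each index attains the maximum for some $z\in Y$, which gives $\|v\|_\infty\le\Gamma$. Each call deletes at least the fraction $1/(k+1)$ of $Y$, so there are $O(k^2\ell)$ calls.

Let $\alpha=\max_{j\in J}(t_j-u_j)$. Define $z^\circ\in Y_0$ by $z_i^\circ=t_i-\alpha$ for $i\in I$. By (3.4), it survives all deletions for answers in $I$. The set of survivors of these deletions is closed under componentwise maxima. It therefore has a greatest element $\bar z\ge z^\circ$.

Since $Y$ ends empty, $\bar z$ is deleted by a call with an answer in $J$. This means that $\bar z\le v$ for that call, so the call deletes all the survivors. Thus Step 4 is well defined. For any call selected there we have $z^\circ\le v$. The maximum of $t-(u,v_I)$ over $J\cup I$ is then $\alpha$, so its answer satisfies (3.4) for $J$.

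It remains to bound the integer work. The set $Y$ and the linear pieces of $\max_i(z_i-v_i)$ are described by $(k\ell)^{O(1)}$ conditions $z_i-z_j\le c$. These conditions form $(k\ell)^{O(k)}$ nonempty cells, which can be listed by inserting the conditions one at a time.

To sum a polynomial over the integer points of a cell, sum out one variable at a time by the formulas for power sums. Each time, split into $O(k^2)$ disjoint cases according to the tightest lower and upper bounds. Each case is again described by conditions $z_i-z_j\le c$. Hence $\varphi(v)$ and the counts needed in Step 4 cost $(k\ell)^{O(k)}$ bit operations.

Finally, rounding componentwise,

$$\varphi(\lceil(v+v')/2\rceil)+\varphi(\lfloor(v+v')/2\rfloor)\le\varphi(v)+\varphi(v').$$

Indeed, if the maxima of $z-v$ and $z-v'$ are $a$ and $a'$, the two new maxima are at most $\lfloor(a+a')/2\rfloor$ and $\lceil(a+a')/2\rceil$. Thus fixing some coordinates and minimizing over all but one of the others leaves a convex function of that coordinate. Nested bisection minimizes $\varphi$ over the box with $O(\ell)^k$ evaluations. $\square$

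In the next two lemmas $F$ is monotone on $\mathbb R^n$. Put $\Delta_0=\log(100m)+1$.

**Lemma 4.4** *For $\|u\|_\infty=O(\Lambda)$, a choice can be computed with $m^{O(1)}\ell$ calls of the equation routine. If $\Delta(u)\ge\Delta_0$, it contains every index of depth at most 1.*

**Proof** Round $u$ to the nearest integer vector, and let $D=\operatorname{diag}(2^{u_i})$. Put $\sigma^*=D^{-1}s^*$, $\tau_i^*=1/\sigma_i^*$ and $\Theta=\max_i\max\{\sigma_i^*,\tau_i^*\}$. Rounding changes $\Delta$ by at most $1/2$ and each depth by at most 1. It therefore suffices, when $\Theta\ge100m$, to identify for each $i$ one of $\sigma_i^*,\tau_i^*$ that is smaller than $\Theta/4$.

Let $\kappa=1/(40m)$. For $\nu\ge1$, associate with $(x,y)$ the vectors

$$\alpha=D^{-1}s(x)/\nu+\kappa\mathbf1,\qquad\beta=Dy/(\mu\nu)+\kappa\mathbf1.$$

Call $(x,y)$ a *certificate* if $\alpha,\beta>0$, all $\alpha_i\beta_i\in[1/4,2]$, and $\|F(x)+\mu x-A^Ty\|\le\mu$.

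The point $x^*$ with $y_i^*=\mu/s_i^*$ gives $\alpha^*=\sigma^*/\nu+\kappa\mathbf1$ and $\beta^*=\tau^*/\nu+\kappa\mathbf1$. For a certificate, monotonicity yields

$$(s(x)-s^*)^T(y-y^*)\ge\mu\|x-x^*\|^2-\mu\|x-x^*\|\ge-\mu/4.$$

Consequently, with $\theta=\Theta/\nu$,

$$\alpha^T\beta^*+\beta^T\alpha^*\le\alpha^T\beta+(\alpha^*)^T\beta^*+\tfrac14\le m(5+2\kappa\theta).\tag{4.3}$$

Suppose that $\theta\ge100m$. If $\alpha_i\ge\beta_i$, then $\alpha_i\ge1/2$, and (4.3) gives $\tau_i^*/\Theta\le10m/\theta+4m\kappa\le1/5$. We then choose $+i$. Otherwise $\sigma_i^*/\Theta\le1/5$, and we choose $-i$.

We now show how to find a certificate when $\theta\le200m$. The system

$$F(x)+\mu x=A^Ty,\qquad\alpha_i\beta_i=1,\qquad\alpha>0$$

has a solution, since it asks for a zero of a strongly monotone mapping plus a barrier gradient. Denote its vectors by $\alpha^\circ,\beta^\circ$. By (4.3) and $\alpha^*,\beta^*\ge\kappa\mathbf1$, their components lie in $[1/Q,Q]$, where $Q=600m^2$.

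Let $\chi(t)=-1/t$ on this interval, and extend $\chi$ by its tangent lines. Then $Q^{-2}\le\chi'\le Q^2$. Starting from $\zeta=\mathbf1$, repeatedly solve

$$F(x)+\mu x=A^Ty,\qquad\beta=-\chi(\zeta)-Q^6(\alpha-\zeta),\tag{4.4}$$

and replace $\zeta$ by $\alpha$. Eliminating $y$ leaves a polynomial equation that is strongly monotone on $\mathbb R^n$. Its zero has norm $2^{O(\Lambda)}$, so the equation routine applies after rescaling. From $(\alpha-\alpha^\circ)^T(\beta-\beta^\circ)\ge0$ we get

$$\|\alpha-\alpha^\circ\|\le\|\zeta-\alpha^\circ-Q^{-6}(\chi(\zeta)-\chi(\alpha^\circ))\|\le(1-Q^{-8})\|\zeta-\alpha^\circ\|.$$

Thus $m^{O(1)}$ iterations, each of accuracy $2^{-O(\Lambda)}$, produce a certificate. For any $\nu$ we can run this many iterations and test the result.

If $\nu=1$ gives a certificate, use it. Otherwise bisect over the powers of two up to $2^{O(\Lambda)}\ge\Theta$, to find $\nu$ that succeeds while $\nu/2$ fails. The failure implies $2\Theta/\nu>200m$. In both cases $\theta\ge100m$ whenever $\Theta\ge100m$. $\square$

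**Lemma 4.5** *Let $\mathcal U$ be the set of indices of depth at most $16w$ at $u$. Suppose that*

$$\Delta(u)\ge\Delta_0+8w,\qquad a(\mathcal U):=\sum_{j\in\mathcal U}a_j\le1.$$

*Then Choice$(u,w,a)$ contains every index of depth at most $w$.*

**Proof** Each recursive call either keeps $a$ and halves $w$, or multiplies all products $a_ia_{-i}$ by at least $1+2^{-10}$ without increasing $w$. So the recursion terminates, and we argue by induction. Step 1 is correct by Lemma 4.4, and because an index of weight above 1 cannot lie in $\mathcal U$.

Throughout Step 2 we have $\|\bar u-u\|_\infty\le3w$, so depths change by at most $6w$. The calls at $\bar u$ in Steps 2 and 3 therefore meet the condition on $\Delta$. Their sets $\mathcal U'$, defined like $\mathcal U$, are contained in $\mathcal U$. In particular, the call producing $X$ satisfies both hypotheses.

Call a move in Step 2 *good* if $a'(\mathcal U')\le1$. By induction, a good move decreases $\Delta(\bar u)$ by exactly $w'/2$. Hence it increases no depth.

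Before a move that is not good, some $j\in\mathcal U'$ has $a'_j>a_j$. Therefore

$$\Delta(\bar u)\le e_j(\bar u)+16w'\le e_j(u)+16w'\le\Delta(u)+16w'.$$

It follows that $\Delta(\bar u)\le\Delta(u)+17w'$ at all times.

Let $j$ have depth at most $w$ at $u$. At the end of Step 2,

$$e_j(u)-e_j(\bar u)\ge\Delta(u)-\Delta(\bar u)-w>-2w.\tag{4.5}$$

So the first rule of Step 4 never selects $-j$. If all moves were good, the middle expression in (4.5) equals $2w$, and that rule selects $j$.

Suppose that some move was not good. It remains to prove that $j\in X''$. Consider

$$f(\bar u)=\sum_{i\in\mathcal U}a_i(\Delta(\bar u)-e_i(\bar u)).$$

Just before the last move that is not good, $a(\mathcal U')>(1+2^{-10})^{-1}$. Thus $a(\mathcal U\setminus\mathcal U')<2^{-10}$. All depths in $\mathcal U$ are at most $22w$, so at that moment $f\le16w'+22\cdot2^{-10}w$. This move increases $f$ by at most $w'$, and the later moves do not increase it. At the end, therefore,

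$$f\le17w'+22\cdot2^{-10}w<w/32.$$

Every index outside $X$ has depth above $w/2$ at $\bar u$. Hence $a(\mathcal U\setminus X)\le1/16$, and $a''(\mathcal U)\le1/2+8/16=1$. The induction hypothesis gives $j\in X''$. $\square$

**Theorem 4.1** (a) *The method with block size $k$ finds an $\varepsilon$-KKT point after at most $(Ck^2\ell)^{\lceil m/k\rceil}$ probes. Selecting the scalings takes $(k\ell)^{O(k+m/k)}$ bit operations.*

(b) *If $F$ is monotone on $\mathbb R^n$, such a point can be found with $O(m\log m)$ probes and at most*

$$m^{O(1)}\ell\binom{k_0+l_0}{k_0},\qquad k_0=O(\log m),\quad l_0=O(\ell),$$

*calls of Algorithm 3.3, including recursive calls.*

**Proof** (a) Each block increases the bound on the arguments by $2\Gamma_0$, so they remain $O(m\Lambda)$. Apply Lemmas 4.2 and 4.3. Inequality (3.4) is impossible for $J=\{0\}$, so the last routine must end with an $\varepsilon$-KKT point.

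(b) Use the weights $a_j=1/(2m)$. Start with $u=0$ and a power of two $w$ with $\Gamma_0\le w=O(\Lambda)$. Suppose that $\Delta(u)\le\Delta_0+20w$. Make 24 moves of length $w/2$, each along Choice$(u,w,a)$ at the current point. By Lemma 4.5, a move decreases $\Delta$ by $w/2$ unless $\Delta<\Delta_0+8w$. Afterwards $\Delta\le\Delta_0+10w$, so we can halve $w$ and continue.

After $O(\ell)$ rounds, $\Delta=O(\log m)$. Round $u$ and append $u_0=0$. Probe repeatedly, decreasing $u_i$ by one whenever $i$ is returned. By (3.4), this leaves $\max_j(t_j-u_j)$ unchanged, while $\sum_j(t_j-u_j)$ increases by one. Hence there are $O(m\log m)$ probes.

Let $T(k,l)$ be the largest size of a recursion tree when $w\le2^l$ and all $(1+2^{-10})^ka_ia_{-i}>1$. Then $T=1$ for $k=0$ or $l=0$. With $c=6\cdot2^{11}+1$,

$$T(k,l)\le1+T(k,l-1)+cT(k-1,l).$$

Induction gives $T(k,l)\le(c+1)^k\binom{k+l}k$, which proves the bound. The displacements along a branch form a geometric series, so all arguments have norm $\|u\|_\infty=O(\Lambda)$, as Lemma 4.4 requires. $\square$

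## 5 Local Equations and the Rate of Convergence

Let $G$ be a polynomial mapping of degree at most $d-1$, with $\|G\|\le2^\Lambda$ and $\Lambda\ge n$. Assume that it is strongly monotone with modulus $2^{-\Lambda}$ on $\{\|x\|\le K_*\}$, and has a zero $z$ with $\|z\|\le1$. Until the end of the proof of Theorem 5.1, $\Lambda$ denotes this parameter and $\ell=\log\Lambda$. The notation of Sections 3–4 is not used. The letter $M$ denotes a quantity $2^{Cn\log n}$.

We consider levels $\lambda=2^s$ with $|s|=O(\Lambda)$. Put

$$G_\lambda(x)=G(x)+\lambda x,\qquad\rho_\lambda(x,y)=\rho(x,y)+\lambda\|x-y\|^2.$$

Propositions 2.2 and 2.3 also apply to $G_\lambda$. This field points outward on the sphere $\|x-z\|=2$, so it has a zero $z_\lambda$ inside. The identity $\rho(z_\lambda,z)=-\lambda\langle z_\lambda,z_\lambda-z\rangle$ gives

$$\|z_\lambda\|\le\|z\|\le1,\qquad\rho(z_\lambda,z)\le\lambda/4.\tag{5.1}$$

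Call $x$ *$\lambda$-close* if $\|x-z_\lambda\|\le1$ and $\rho_\lambda(x,z_\lambda)\le\lambda$. By (5.1), such a point satisfies $\|x\|\le2$ and $\rho(x,z)\le C_0\lambda/2$ for a constant $C_0\ge1$.

For $\|x\|\le6$, define

$$\mathcal E(x,\lambda)=\{v\mid\|v\|\le1,\ \rho_\lambda(x,x+v)\le\lambda\}.$$

For a nonsingular matrix $U$, write $\hat\rho(h,h')=\rho_\lambda(x+Uh,x+Uh')/\lambda$.

**Lemma 5.1** *With $K\ell^2$ operations one can compute a nonsingular matrix $U$, called a frame, whose columns lie in $\mathcal E(x,\lambda)$ and for which $\mathcal E(x,\lambda)\subseteq\{Uh\mid\|h\|\le K\}$. Moreover, for each $K_1=n^{O(1)}$ there is $K_2=n^{O(1)}$ such that*

$$\hat\rho(h,h')\ge K_2^{-1}\min\{\|h-h'\|^2,\|h-h'\|^d\}\qquad(\|h\|\le K_1,\ \|Uh'\|\le K_1).\tag{5.2}$$

**Proof** Start with $U=2^{-C\Lambda}I$. Let $E(h)$ be the symmetric part of the Jacobian of $\lambda^{-1}U^TG_\lambda(x+Uh)$. Let $\bar E\succ0$ be its mean on $[-1,1]^n$. Choose $i$ with largest $(\bar E^{-1})_{ii}$, and put $c=\bar E^{-1}e_i/(\bar E^{-1})_{ii}$. Then

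$$c_i=\|c\|_\infty=1,\qquad c^T\bar Ec\le n\lambda_{\min}(\bar E).$$

By bisection on the exponent, find the largest power of two $t\ge2$ with $tUc\in\mathcal E(x,\lambda)$. If there is none, stop. Otherwise replace the $i$th column of $U$ by $tUc$, which multiplies $|\det U|$ by $t$, and repeat.

Let $h$ maximize $\|h\|$ subject to $Uh\in\mathcal E(x,\lambda)$, and put $\xi=\|h\|$. For $y\in[-1,1]^n$, Proposition 2.2(a), (2.1) and (2.2) give

$$h^TE(y)h\le C\hat\rho(y,y+h)\le K.$$

Hence $c^T\bar Ec\le K/\xi^2$.

A nonnegative polynomial of degree at most $d$ on the cube is bounded by $K$ times its mean. Indeed, each coefficient in its Legendre expansion is at most $C$ times the mean. Consequently

$$\hat\rho(0,c)=\int_0^1c^TE(\theta c)c\,d\theta\le K/\xi^2.$$

Thus $tUc\in\mathcal E(x,\lambda)$ for $1\le t\le(\xi^2/K)^{1/d}$, and $\xi\le K$ at termination.

Let $\delta$ be the logarithm of the ratio between the largest determinant with columns in $\mathcal E(x,\lambda)$ and $|\det U|$. Initially $\delta=O(n\Lambda)$. Hadamard's inequality gives $\delta\le n\log\xi$. Each exchange therefore reduces $\delta$ by at least $\max\{1,2\delta/(nd)-C\log n\}$. There are $O(n\ell)$ exchanges, each costing $K\ell$ operations.

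For (5.2), the frame property and Proposition 2.2(a) give $\hat\rho(0,k)\ge\|k\|^2/K$ for $\|k\|\ge K$, within the region of monotonicity. Also $\hat\rho(0,h)\le n^{O(1)}$. By Proposition 2.2(b), there is thus $K_3=n^{O(1)}$ such that $\hat\rho(h,h+k)\ge1$ whenever $\|k\|=K_3$. Apply Proposition 2.2(a) on the line through $h$ and $h'$. $\square$

**Lemma 5.2** *There is a procedure Refine$(x,\lambda)$, defined for $\|x\|\le6$ and costing $K\ell^2$ operations, that either fails or returns a $\lambda$-close point. It succeeds if $\rho(x,z)\le C_0\lambda$.*

**Proof** Compute a frame. As in (2.3), write

$$\hat G_\lambda(h)=\lambda^{-1}U^TG_\lambda(x+Uh)=c+\Omega h+N(h).$$

Let $z_\lambda=x+Uh_\lambda$. If $\rho(x,z)\le C_0\lambda$, then (5.1) and (5.2) give $\|h_\lambda\|\le K_0$ for a known $K_0=n^{O(1)}$.

For $0<\kappa<1$, the argument for (5.1) then shows that $\hat G_\lambda(h)+\kappa h$ has a zero $\bar h$ with $\|\bar h\|\le K_0$. On the ball of radius $2K_0$, the mapping $N+\kappa I$ is $\kappa$-strongly monotone and $K$-Lipschitz. Put $\gamma=\kappa/K^2$ and iterate

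$$h^+=(I+\gamma\Omega)^{-1}\big(h-\gamma(c+N(h)+\kappa h)\big)$$

from $h=0$. Since $(I+\gamma\Omega)^{-1}$ is nonexpansive, each step contracts the distance to $\bar h$ by $(1-\kappa^2/K^2)^{1/2}$. In particular, the iterates stay in that ball. Furthermore,

$$\hat G_\lambda(h^+)=(h-h^+)/\gamma+N(h^+)-N(h)-\kappa h.$$

For any prescribed $\theta=n^{-O(1)}$, take $\kappa=\theta/(4K_0)$. After $n^{O(1)}$ steps we obtain

$$\|h\|\le2K_0,\qquad\|\hat G_\lambda(h)\|\le\theta.\tag{5.3}$$

The procedure runs this many steps and returns $x+Uh$ only if (5.3) holds. Whether or not $\rho(x,z)\le C_0\lambda$, condition (5.3) gives $\hat\rho(h,h_\lambda)\le\theta\|h-h_\lambda\|$. For small enough $\theta$, (5.2) forces $\|h-h_\lambda\|\le1$. Hence $\hat\rho(h,h_\lambda)\le1$, and the point is $\lambda$-close. $\square$

Refine can always halve the level. To make longer steps, we study the behavior of $G$ across levels. Write $\rho(z,z+h)=\sum_{k=2}^dg_k(h)$ in homogeneous parts, and define

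$$\mathcal B_s=\{h\mid\|h\|\le1,\ |g_k(h)|\le2^s\text{ for all }k\}.$$

**Lemma 5.3** *For each compact interval $J$ there are $P=O(n\log n)$ and a set $\Sigma\subset J$ of $O(n^2)$ points, including the endpoints, with the following property. If $s\in J$, $T\ge1$ and $\operatorname{dist}(s,\Sigma)\ge T+P$, then there are a nonsingular matrix $V$ and a diagonal matrix $W$, with entries $w_i\in\{0,\frac12,\frac13,\ldots,\frac1d\}$, such that:*

(a) *The columns of $V2^{\tau W}$ lie in $\mathcal B_{s+\tau}$ for $|\tau|\le T$.*

(b) $\mathcal B_s\subseteq\{V\xi\mid\|\xi\|\le M\}$.

(c) *Let $\Omega_*$ be the skew part of $2^{-s}V^T\nabla G(z)V$. Put $\Xi=(I+\Omega_*)^{-1}[\Omega_*,I]$ and $\widetilde W=\operatorname{diag}(W,I-W)$. Then some matrix $Z_*$ satisfies*

$$\|Z_*\|\le K,\qquad\|\Xi\widetilde W-Z_*\Xi\|\le K2^{-T/d!}.$$

**Proof** For $v\ne0$, let $r_v(s)=\log\max\{t\mid tv\in\mathcal B_s\}$. This is the minimum of $-\log\|v\|$ and the functions $(s-\log|g_k(v)|)/k$. It is concave and piecewise linear, with slopes in $\{0,\frac12,\ldots,\frac1d\}$. For a basis $\mathbf v=(v_1,\ldots,v_n)$, put

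$$R_{\mathbf v}(s)=\log|\det\mathbf v|+\sum_ir_{v_i}(s),\qquad\psi(s)=\max_{\mathbf v}R_{\mathbf v}(s).$$

Each $R_{\mathbf v}$ is concave, and its slopes are multiples of $1/d!$ in $[0,n/2]$.

Let $V_s$ maximize $|\det V_s|$ among matrices with columns in $\mathcal B_s$. Cramer's rule, (2.2) and Proposition 2.2(a) give

$$K^{-1}V_s[-1,1]^n\subseteq\mathcal B_s\subseteq V_s[-1,1]^n.$$

So $\mathcal B_s$ is within a factor $K$ of a centered ellipsoid. Two centered ellipsoids have common conjugate axes. Consequently, for any two values of $s$, a single basis satisfies

$$R_{\mathbf v}\ge\psi-P_0\quad\text{at both values},\qquad P_0=Cn\log n.\tag{5.4}$$

Put $P=2\,d!\,P_0$. For $-1\le j\le n\,d!/2$, let $s_j$ maximize $\psi(s)-(j+\frac12)s/d!$ on $J$. These points are nonincreasing in $j$, and the first and last are the endpoints of $J$. Include them in $\Sigma$. Fix a gap $[s_j,s_{j-1}]$ and put $\beta=j/d!$.

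Suppose that a basis satisfies (5.4) at $s_j$. Then the slope of $R_{\mathbf v}$ is at most $\beta$ at points of $J$ beyond $s_j+P$. Otherwise, by concavity, $R_{\mathbf v}(s)-(j+\frac12)s/d!$ would increase at rate at least $1/(2\,d!)$ over an interval starting at $s_j$ and longer than $P$. This would contradict the choice of $s_j$. Apply this observation to a basis satisfying (5.4) at both $s_j$ and $s$. We obtain

$$\psi(s)\le\psi(s_j)+\beta(s-s_j)+2P_0\qquad(s\in J,\ s\ge s_j+P).\tag{5.5}$$

Now fix a basis satisfying (5.4) at $s_j$ and $s_{j-1}$. By the symmetric argument, its slope is at least $\beta$ before $s_{j-1}-P$. Thus $R_{\mathbf v}$ is affine on $[s_j+P,s_{j-1}-P]$, and so is each concave summand $r_{v_i}$. By (5.5), $R_{\mathbf v}\ge\psi-3P_0$ there. Let $V$ have columns $2^{r_{v_i}(s)}v_i$, and let $w_i$ be the slope of $r_{v_i}$. This gives (a), and Cramer's rule gives (b).

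For (c), replacing $s$ by $s+\tau$ within this interval multiplies the row space of $[\Omega_*,I]$ on the right by $2^{\tau\widetilde W}$. The logarithm of the largest absolute $n\times n$ minor of $[\Omega_*,I]2^{\tau\widetilde W}$ is convex and piecewise linear in $\tau$. Its slopes are multiples of $1/d!$ in $[0,n]$, so it has $O(n)$ breakpoints. Add the corresponding levels to $\Sigma$, for each of the $O(n)$ gaps.

At the given $s$, choose a column set $\mathcal I$ with largest absolute minor. There is no breakpoint for $|\tau|<T$. Hence every minor of different total $\widetilde W$-weight is at most $2^{-T/d!}$ times this one in absolute value. By Cramer's rule, the entries of $\Xi_{\mathcal I}^{-1}\Xi$ are at most 1 in absolute value. Those linking different weights are at most $2^{-T/d!}$. Since $\Xi\Xi^T=I$, we also have $\|\Xi_{\mathcal I}^{-1}\|\le2n$. The matrix $Z_*=\Xi_{\mathcal I}\widetilde W_{\mathcal I}\Xi_{\mathcal I}^{-1}$ therefore satisfies (c). $\square$

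The algorithm does not compute $\Sigma$, $V$ or $W$. It uses the following *jump* instead. Let $x$ be $\lambda$-close, with frame $U$. Write

$$\hat G(h)=\lambda^{-1}U^TG(x+Uh)=c+\Omega h+N(h),\qquad\Phi=(I+\Omega)^{-1}\hat G.$$

For an integer $j\ge1$, put $\delta=2^{-4dj}$. On pairs consisting of an affine vector field $X$ and a matrix $Z$, define the positive definite quadratic form

$$Q(X,Z)=\|X\|^2+\|Z\|^2+\delta^{-2}\big(\|(\nabla\Phi)X-Z\Phi\|^2+\|UX\|^2\big).$$

All norms here are coefficient norms. For a $Q$-orthogonal basis $(X_i,Z_i)$, set

$$q(h)=\sum_i\frac{\|X_i(h)\|^2}{Q(X_i,Z_i)}.$$

Let $a$ minimize the strictly convex quadratic $q(h)+\delta^{1/d}\|Uh\|^2$, and put $x^{(j)}=x+Ua$. Given $U$ and $\delta^{1/d}$, this takes $K$ operations of linear algebra.

**Lemma 5.4** *Let $\lambda=2^s$ with $s\in J$. If $j\ge Cn\log n$ for a sufficiently large $C$, and $\operatorname{dist}(s,\Sigma)\ge4d\cdot d!\,j+P$, then*

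$$\|x^{(j)}\|\le6,\qquad\rho(x^{(j)},z)\le2^{-j}\lambda.$$

**Proof** Write $z=x+Uh_*$. Then $\|h_*\|\le K$ and $\|Uh_*\|\le3$. Since $\hat G(h)=\Omega(h-h_*)+N(h)-N(h_*)$, we have $\|\Phi\|\le K$.

*Every approximate symmetry nearly vanishes at $h_*$.* Suppose that $\|h-h_*\|\le1$, and that $\|\Phi(h)\|$ and $\|U(h-h_*)\|$ are at most $\theta\le1$. With $y=\Phi(h)$,

$$\hat G(h-y)=y+N(h-y)-N(h).$$

Hence $\hat\rho(h-y,h_*)\le K\theta$, and (5.2) gives

$$\|h-h_*\|\le K\theta^{1/d}.\tag{5.6}$$

Let $Q(X,Z)\le1$, and follow the trajectory $h'=X(h)$ from $h_*$ for a time $t_0=1/K$. For large enough $K$ it stays within distance 1 of $h_*$, and its final displacement is at least $t_0\|X(h_*)\|/2$. Along it,

$$\frac d{dt}\Phi(h)=Z\Phi(h)+O(K\delta),\qquad\frac d{dt}Uh=O(K\delta).$$

Gronwall's inequality and (5.6) give $\|X(h_*)\|\le K\delta^{1/d}$. Therefore $q(h_*)\le K\delta^{2/d}$. Comparing $a$ with $h_*$ yields

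$$\|Ua\|^2\le10,\qquad q(a)\le10\delta^{1/d}.\tag{5.7}$$

In particular, $\|x^{(j)}\|\le6$.

*A weighted dilation is an approximate symmetry.* Apply Lemma 5.3 with $T=4d\cdot d!\,j$, so that $2^{-T/d!}=\delta$. Write

$$\lambda^{-1}V^TG(z+V\xi)=\Omega_*\xi+N_*(\xi).$$

Apply Proposition 2.3 to $V2^{\tau W}$ at level $2^{s+\tau}$. This rescaling multiplies the coefficient of $\xi^\alpha$ in the $i$th component of $N_*$ by $2^{\tau(w_i+w\cdot\alpha-1)}$. Taking $\tau=\pm T$ shows that

$$\text{this coefficient is }O(K\delta)\text{ unless }w_i+w\cdot\alpha=1.\tag{5.8}$$

Thus $\nabla N_*(\xi)W\xi=(I-W)N_*(\xi)+O(K\delta)$ in coefficient norm. Put $\Phi_*(\xi)=\Xi\binom{\xi}{N_*(\xi)}$. Lemma 5.3(c) gives

$$\nabla\Phi_*(\xi)W\xi=Z_*\Phi_*(\xi)+O(K\delta).\tag{5.9}$$

The two coordinate systems are related by $\xi=S(h-h_*)$, where $S=V^{-1}U$. By (2.1), the columns of $U$ lie in $C\mathcal B_s$, and those of $V$ lie in $C\mathcal E(x,\lambda)$. Hence $\|S^{\pm1}\|\le M$. We also have $\Omega=S^T\Omega_*S+O(K)$ and

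$$\Phi(h)=Y\Phi_*(\xi),\qquad Y=(I+\Omega)^{-1}S^T(I+\Omega_*).$$

For any skew matrix $\Omega$, both $(I+\Omega)^{-1}$ and $(I+\Omega)^{-1}\Omega$ have norm at most 1. Substituting $S^T\Omega_*=(\Omega+O(K))S^{-1}$ therefore gives $\|Y\|\le M$. Symmetrically, $\|Y^{-1}\|\le M$.

Let $X_*(h)=S^{-1}WS(h-h_*)$. By Lemma 5.3(a), every column of $V$ with $w_i>0$ has norm at most $2^{-T/d}\le\delta$. Hence $\|UX_*\|\le M\delta$. Together with (5.9), this gives

$$Q(X_*,YZ_*Y^{-1})\le M.$$

*The jump reduces $\rho$.* Expand this pair in the $Q$-orthogonal basis. The Cauchy–Schwarz inequality gives $\|X_*(a)\|^2\le Mq(a)$. Split $\xi=S(a-h_*)$ as $\xi_0+\xi_+$, according to zero and positive weights. By (5.7),

$$\|\xi_+\|\le M\delta^{1/(2d)}.$$

We also need $\|\xi_0\|\le M$. Let $\zeta$ be supported on the zero weights, with norm twice the bound in Lemma 5.3(b). Since $\rho(z,z+V\zeta)=\lambda\langle N_*(\zeta),\zeta\rangle$, statement (5.8) gives $|g_k(V\zeta)|\le M\delta\lambda\le\lambda$ for all $k$. But $V\zeta\notin\mathcal B_s$, so $\|V\zeta\|>1$. As $\|V\xi_0\|\le\|x^{(j)}-z\|+\|V\xi_+\|\le8$, the required bound follows.

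Finally, by (5.8), each monomial of $\langle N_*(\xi),\xi\rangle$ either has coefficient $O(K\delta)$ or contains a variable of positive weight. Thus

$$\rho(x^{(j)},z)/\lambda\le M\delta^{1/(2d)}=M2^{-2j}\le2^{-j}.\qquad\square$$

**Theorem 5.1** (Equation routine) *Under the hypotheses at the beginning of this section, a point $x$ with $\|x-z\|\le2^{-\Lambda}$ can be computed with $n^{O(1)}\log^4\Lambda$ real operations.*

**Proof** Take $J=[-C\Lambda,C\Lambda]$, with integer endpoints and $C$ sufficiently large. At its upper endpoint, Refine$(0,2^s)$ succeeds.

Given a $2^s$-close point $x$, call Refine$(x,2^{s-1})$, which always succeeds. For each $j=1,2,4,\ldots$ up to the length of $J$, also compute $x^{(j)}$. If its norm is at most 6, call Refine$(x^{(j)},2^{s-j})$. Keep the successful result of lowest level. Such a round costs $K\ell^3$ operations.

By Lemmas 5.2 and 5.4, a round decreases $s$ by at least

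$$\max\{1,\operatorname{dist}(s,\Sigma)/C-Cn\log n\}.$$

Consider a gap between consecutive points of $\Sigma$. At most $O(n\log n)$ rounds start within distance $O(n\log n)$ of its ends. Elsewhere in its upper half, the distance from the upper end grows geometrically. In its lower half, the distance from the lower end shrinks geometrically. Each gap thus takes $O(n\log n+\ell)$ rounds, and there are $O(n^2)$ gaps.

Stop when $s$ reaches or passes the lower endpoint. Then $2^{-\Lambda}\|x-z\|^2\le\rho(x,z)\le C_02^s$, which gives the accuracy. $\square$

We return to (VIP), with $\ell=\log(n+m+\log(R/\varepsilon))$.

**Theorem 5.2** *Let $F$ have fixed degree, and let Assumptions A1–A2 hold. An $\varepsilon$-KKT point can be computed deterministically within each of the following bounds.*

(a) *$(nm)^{O(1)}\ell^6$ real operations, together with $(m\ell)^{O(m)}$ bit operations that use only the size parameters and the indices returned by the probes.*

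(b) *$n^{O(1)}(m\ell)^{O(\sqrt m)}$ operations in total.*

(c) *$n^{O(1)}\ell^{O(\log m)}$ operations in total, provided that $F$ is monotone on $\{A_1x=b_1\}$. For every $\theta>0$, the same algorithm uses at most $n^{O(1)}m^{c(d,\theta)}(\log(R/\varepsilon))^\theta$ operations.*

**Proof** A probe, or a computation in Lemma 4.4, makes $(nm)^{O(1)}\ell$ calls of the equation routine. The coefficients, reciprocal moduli and reciprocal accuracies in these calls are at most $2^{O(m\Lambda)}$. By Theorem 5.1, each probe or such computation therefore costs $(nm)^{O(1)}\ell^5$ operations.

For (a) and (b), use Theorem 4.1(a) with $k=m$ and $k=\lceil\sqrt m\rceil$, respectively. For (c), use Theorem 4.1(b) and the estimates

$$\binom{k_0+l_0}{k_0}\le(l_0+1)^{k_0},\qquad\binom{k_0+l_0}{k_0}\le(1+1/\gamma)^{k_0}(1+\gamma)^{l_0}\quad(\gamma>0),$$

with $\gamma$ small in terms of $\theta$. $\square$

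These bounds reach the precision needed for exact decisions. Recall that PosSLP asks whether an integer, given by a circuit over $+,-,\times$ starting from 1, is positive. With an oracle for this problem, real operations on rational input can be simulated with polynomial overhead [1].

**Corollary 5.1** *Let (VIP) have rational data and fixed degree, and let $F$ be monotone on $\mathcal S$. Let $p$ be a rational polynomial of fixed degree, and let $L$ be the total encoding length. With a PosSLP oracle, one can decide whether (VIP) is solvable and, if so, find the sign of $p$ at its least-norm solution, in time $L^{O(\sqrt m)}$. If $F$ is monotone on $\{A_1x=b_1\}$, the time is $L^{O(\log m)}$.*

*In particular, feasibility of $m$ inequalities $g_i(x)\le0$, with rational polynomials of fixed degree that are convex on $\mathbb R^n$, is decidable in time $L^{O(\sqrt m)}$ with this oracle.*

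**Proof** By linear programming, test whether $\mathcal S$ is empty and move its implicit equations into $A_1$. A strictly feasible point of polynomial encoding length then exists.

For $\lambda>0$, let $x(\lambda)$ solve the problem with mapping $F(x)+\lambda x$. If (VIP) has least-norm solution $x^\circ$, then $\|x(\lambda)\|\le\|x^\circ\|$ and $x(\lambda)\to x^\circ$ as $\lambda\downarrow0$. If it has no solution, then $\|x(\lambda)\|\to\infty$ (see [9, Section 12.2]).

We use the following consequence of quantifier elimination [4, Chapter 14] and Cauchy's root bound. Consider a formula with one free variable, a bounded number of quantifier blocks, and $L^{O(1)}$ variables and polynomials of bounded degree. If its integer coefficients have at most $\tau$ bits, every nonzero boundary point $t$ of the set it defines satisfies $|\log|t||\le\tau2^{L^{O(1)}}$.

This gives a known $E=2^{2^{L^{O(1)}}}$ such that, in the solvable case, $\|x^\circ\|\le E$ and either $p(x^\circ)=0$ or $|p(x^\circ)|\ge1/E$. For all small $\lambda$, either (VIP) is unsolvable and $\|x(\lambda)\|>2E$, or it is solvable and

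$$|p(x(\lambda))-p(x^\circ)|<1/(4E).$$

A second application of the bound gives such a $\lambda$ of the form $2^{-2^{L^{O(1)}}}$. It also gives a doubly exponential bound on $\|x(\lambda)\|$.

An $\varepsilon$-KKT point $x$ of the regularized problem satisfies

$$\lambda\|x-x(\lambda)\|^2\le\varepsilon(1+\|x-x(\lambda)\|).$$

Thus Theorem 5.2, with $\ell=L^{O(1)}$, approximates $x(\lambda)$ well enough to answer both questions. The required constants are generated by repeated squaring.

For the last assertion, take

$$F(x,y)=\Big(\sum_iy_i\nabla g_i(x),\,-g(x)\Big)\quad\text{on }\mathbb R^n\times\mathbb R_+^m.$$

This mapping is monotone on that set. Every solution has $g(x)\le0$, and every feasible $x$ gives the solution $(x,0)$. $\square$

Theorem 5.2(a) gives an algebraic computation tree of depth polynomial in $n$, $m$ and $\log\log(R/\varepsilon)$. We have not proved that the total running time can be polynomial in these quantities, nor that the bound in part (c) holds when $F$ is monotone only on $\mathcal S$. A correspondingly faster search using the cuts (3.4) would give either improvement. The exponents in our estimates are very large, and a practical version of the method remains to be developed.
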